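# Minimum effort controls for elliptic PDEs with noisy targets: a universal limit law and a phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking problem with $L^\infty$ control cost for the operator $-\Delta+b\cdot\nabla+d$ in dimension $n\le3$, with a target perturbed by Gaussian white noise of level $\sigma\to0$. Either the cost parameter $\alpha$ has a positive limit, or the noise-free target is attained by a nonzero bounded control and $\alpha\to0$ with $\alpha\sigma^{-8/(n+4)}\to a\in(0,\infty]$. The optimal control is almost surely bang-bang. At Lebesgue points near which the noise-free control stays strictly below the limiting effort, the rescaled solution converges to a stationary random field from a universal one-parameter family. This gives a non-Gaussian pointwise limit law for the state and, where the noise-free control is also continuous, the exact constant of the local uniform error. In the second regime the true effort is recovered if and only if $a$ is at least a critical value $a_*$. We characterize when $a_*$ is finite. For controls whose modulus has nondegenerate interior maxima, it is finite for $n=2,3$ and infinite for $n=1$.

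**Mathematics Subject Classification.** 49K20, 49K45, 62G20, 65J20.

**Keywords and phrases.** Minimum effort, $L^\infty$ control cost, white noise, limit distribution, parameter choice.

## 1. Introduction

The subject of this paper is the minimum effort problem

$$
\begin{cases}\displaystyle\min_{u\in L^\infty}\ \frac12\|y-z\|_{L^2}^2+\frac\alpha2\|u\|_{L^\infty}^2\\[1mm] \text{s.t. } Ay=u\quad\text{in }\Omega\end{cases}\tag{1.1}
$$

with a noisy target $z=z_0+\sigma W$. Here $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded convex or $C^{1,1}$ domain, $A=-\Delta+b\cdot\nabla+d$ has homogeneous Dirichlet conditions and is invertible, and $W$ is Gaussian white noise. As usual, the terms of the cost that do not depend on $u$ may be dropped. Problem (1.1) can also be read as Tikhonov regularization of an inverse source problem with an $L^\infty$ penalty.

Clason, Ito and Kunisch [3] studied (1.1) for $z\in L^2(\Omega)$. They treat the effort $c=\|u\|_{L^\infty}$ as a separate unknown and obtain

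$$
u\in c\operatorname{sign}(p),\qquad \alpha c=\|p\|_{L^1},\tag{1.2}
$$

where $p$ is the adjoint state. They expect bang-bang controls, but observe regularized controls that vanish on open sets, and they suggest this for further study. Where $|u|<c$, the adjoint state vanishes and the first relation in (1.2) is degenerate. We determine what noise does in such a region, and how this feeds back into the effort through the second relation.

Let $(y_0,u_0)$ be the noise-free state and control, and let $c_0$ be the limit of the effort. We allow $\alpha\to\alpha_0>0$ with any $z_0\in L^2(\Omega)$. We also allow $z_0=A^{-1}u_0$, $0\ne u_0\in L^\infty(\Omega)$, with $\alpha\to0$ and $\alpha\sigma^{-8/(n+4)}\to a\in(0,\infty]$. The results are expressed through the system

$$
-\Delta Y=U-\theta,\qquad-\Delta P=W-Y,\qquad U\in\operatorname{sign}(P)\qquad\text{in }\mathbb R^n .\tag{1.3}
$$

For $|\theta|<1$ we show that it has a unique solution $(Y_\theta,P_\theta,U_\theta)$ of slow growth.

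1. **Limit law** (Theorem 3.5). Let $x$ be a Lebesgue point of $u_0$ near which $\operatorname{ess\,sup}|u_0|<c_0$. On the length scale $\sigma^{2/(n+4)}$, the solution of (1.1) converges to a rescaling of the solution of (1.3) with $\theta=u_0(x)/c_0$. In particular,
$$
\sigma^{-4/(n+4)}\big(y(x)-y_0(x)\big)\to c_0^{n/(n+4)}\,Y_\theta(0)\quad\text{in distribution.}
$$
The limit is centered and not Gaussian.

2. **Phase transition** (Theorem 4.2). In the second regime there is a critical value $a_*\in(0,\infty]$ such that $c_0>\|u_0\|_{L^\infty}$ for $a<a_*$ and $c_0=\|u_0\|_{L^\infty}$ for $a\ge a_*$. It is finite exactly when
$$
\int_\Omega\big(\|u_0\|_{L^\infty}-|u_0|\big)^{-\frac{4-n}{4+n}}\,dx<\infty .\tag{1.4}
$$
Above the threshold, $\alpha$ needs no tuning. It may tend to zero arbitrarily slowly without changing the limit law.

3. **Uniform error** (Theorem 4.3). On closed balls in $\Omega$ near which $u_0$ is continuous and $|u_0|<c_0$, the maximal error of the state is asymptotic to a deterministic multiple of $(\sigma^2\log\frac1\sigma)^{2/(n+4)}$. We identify the multiple.

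Regularization by $L^\infty$ bounds under deterministic noise is analyzed in [4]. For variational regularization under white noise, convergence rates in integral norms are available for many penalties; see, *e.g.*, [12,16]. The rate $\sigma^{4/(n+4)}$ is the classical optimal pointwise rate for twice differentiable functions [15]. Exact constants in the uniform norm go back to Korostelev [11] and Donoho [5], who use kernel estimators.

Much less is known about the local behavior of constrained least squares estimators. Pointwise limit laws are classical in one variable, under monotonicity [13] and convexity [9]. The multivariate limit theory in [10] concerns an explicit block estimator and not least squares. Local and uniform rates for Lipschitz least squares were obtained in [14] and, in several variables, in [17]. We know of no published pointwise limit law or exact uniform constant for least squares with a genuinely multivariate nonsmooth constraint or penalty on derivatives.

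The optimality system of (1.1) is of fourth order and has no comparison principle. Our main tool is a deterministic local estimate (Proposition 3.1), in which the gap between $|u_0|$ and $c$ absorbs the errors caused by localization. Weighted energy estimates for higher-order problems with sublinear absorption are due to Bernis [1], and random minimal radii are familiar from stochastic homogenization [7]. The scheme of combining tightness with uniqueness on the whole space follows [9].

Section 2 contains the optimality system and consistency. The local estimate and the limit law are the topic of Section 3. Section 4 treats the effort and the uniform error, and Section 5 gives examples.

## 2. Existence, uniqueness, and optimality system

Throughout, $n\in\{1,2,3\}$, the bounded domain $\Omega$ is convex or of class $C^{1,1}$, $b\in W^{1,\infty}(\Omega)^n$, $d\in L^\infty(\Omega)$, and $A$ is injective on $X=H^2(\Omega)\cap H_0^1(\Omega)$. Then $A:X\to L^2(\Omega)$ is an isomorphism [8], and $X$ embeds compactly into $C(\overline\Omega)$. We write $\|\cdot\|$ for the $L^2$ norm and $B_r$ for the ball of radius $r$ about the origin. We set $\operatorname{sign}(0)=[-1,1]$ and

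$$
\ell=\sigma^{2/(n+4)} .
$$

Unless stated otherwise, limits are taken in probability as $\sigma\to0$.

Let $W$ be white noise on $\mathbb R^n$. The Dirichlet kernel of $(-\Delta+\ell^{-2})^{-1}$ lies between zero and the whole-space kernel, whose squared $L^2$ norm is $C\ell^{4-n}$. Applying it to $\sigma W$ gives a random function $g\in L^2(\Omega)$ with

$$
\sigma\langle W,\varphi\rangle=\langle g,-\Delta\varphi+\ell^{-2}\varphi\rangle\quad(\varphi\in X),\qquad \mathbb E\,g(x)^2\le C\ell^8.\tag{2.1}
$$

In particular $W$ has a version in $X^*$, and the precise meaning of (1.1) is

$$
\min_{u\in L^\infty}\ \frac12\|y-z_0\|^2-\sigma\langle W,y\rangle+\frac\alpha2\|u\|_{L^\infty}^2\quad\text{s.t. } Ay=u.\tag{$\mathcal P$}
$$

We also use the problem $(\mathcal P_c)$, in which the last term is replaced by the constraint $\|u\|_{L^\infty}\le c$ for a given $c>0$.

Both problems have a unique solution, by weak-$\star$ compactness and strict convexity. As in [3], the solution of $(\mathcal P)$ is characterized by the existence of $p\in L^2(\Omega)$ such that, with $c=\|u\|_{L^\infty}$,

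$$
\begin{cases}Ay=u,\\ \langle p,A\varphi\rangle=\langle z_0-y,\varphi\rangle+\sigma\langle W,\varphi\rangle\quad\text{for all }\varphi\in X,\\ u\in c\operatorname{sign}(p),\\ \alpha c=\|p\|_{L^1}.\end{cases}\tag{OS}
$$

The first three relations characterize the solution $(y^c,p^c,u^c)$ of $(\mathcal P_c)$. Subtracting them for two bounds gives

$$
\|y^c-y^{c'}\|^2=-\langle p^c-p^{c'},u^c-u^{c'}\rangle\le(c'-c)\big(\|p^c\|_{L^1}-\|p^{c'}\|_{L^1}\big).\tag{2.2}
$$

Hence $c\mapsto\|p^c\|_{L^1}$ is nonincreasing.

For either problem, monotonicity of the subdifferential gives $\|y-y'\|^2\le\sigma\langle W-W',y-y'\rangle$ for two realizations of the noise. The solution is therefore a measurable function of $W$, and

$$
\|y(W+h)-y(W)\|\le\sigma\|h\|\qquad\text{for }h\in L^2.\tag{2.3}
$$

We consider three cases, and in each of them we put $c^\dagger=\|u_0\|_{L^\infty}$ and $e=y-y_0$.

- **(A)** Problem $(\mathcal P)$ with $z_0\in L^2(\Omega)$ and $\alpha\to\alpha_0>0$. Here $(y_0,u_0)$ is the solution for $\sigma=0$, $\alpha=\alpha_0$.
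- **(B)** Problem $(\mathcal P)$ with $z_0=y_0=A^{-1}u_0$, $0\neq u_0\in L^\infty(\Omega)$, $\alpha\to0$ and $\alpha/\ell^4\to a\in(0,\infty]$.
- **(F)** Problem $(\mathcal P_c)$ with $z_0=y_0=A^{-1}u_0$, $u_0\in L^\infty(\Omega)$, and a fixed bound $c\ge c^\dagger$.

**Lemma 2.1.** *In all three cases $\|e\|_{L^\infty}\to0$, and $p$ converges in $L^2(\Omega)$ to a deterministic limit, which is zero in (B) and (F). In (A), $c\to c^\dagger$. In (B), $\mathbb P(c<c^\dagger-\delta)\to0$ for every $\delta>0$. In (F) with $c>c^\dagger$, we have $\|p\|_{L^1}=O_{\mathbb P}(\ell^4)$.*

*Proof.* In (A) we have $\sigma W\to0$ in $X^*$, and comparison with $u=0$ bounds $c$. Every weak-$\star$ cluster point of the controls solves the noise-free problem, so $y\to y_0$ uniformly. The second and fourth relations of (OS) give the convergence of $p$ and $c$.

In (B) and (F) we have $\|\Delta e\|\le C(c+c^\dagger)$, so (2.1) yields

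$$
\sigma\langle W,e\rangle\le\tfrac14\|e\|^2+(1+c)\,O_{\mathbb P}(\ell^4).\tag{2.4}
$$

Comparison with $u_0$ gives

$$
\tfrac14\|e\|^2+\tfrac\alpha2c^2\le\tfrac\alpha2(c^\dagger)^2+(1+c)\,O_{\mathbb P}(\ell^4),
$$

where $\alpha=0$ in (F). Since $\ell^4=O(\alpha)$ in (B), in both cases $c=O_{\mathbb P}(1)$ and $\|e\|\to0$. As $e$ is bounded in $X$ in probability, it follows that $e\to0$ uniformly and $\langle u-u_0,\varphi\rangle\to0$ for each $\varphi\in L^2$. The latter gives the lower bound for $c$, and (OS) gives $p\to0$.

Finally, $\varphi=e$ in (OS) yields $\|e\|^2+(c-c^\dagger)\|p\|_{L^1}\le\sigma\langle W,e\rangle$. The last claim follows from (2.4). $\square$

We say that *the effort converges* if $c\to c_0$ for a constant $c_0$. This holds in (A) and (F). For (B) it is proved in Theorem 4.2, by an argument that uses Section 3 only in case (F). If the effort converges, we define the open set

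$$
D=\{x\in\Omega:\ \operatorname{ess\,sup}|u_0|<c_0\text{ on some neighborhood of }x\}.
$$

On $D$ we have $z_0=y_0$. In (A), this is because the noise-free adjoint state vanishes there.

## 3. Rescaled problem

### 3.1. Local estimate

Let $k$ be the fundamental solution of $-\Delta$ multiplied by a function in $C_c^\infty(B_1)$ that equals one near the origin. Then $-\Delta k=\delta_0-k_0$ with $k_0\in C_c^\infty(B_1)$, and so

$$
W=-\Delta G+F,\qquad G=k*W,\quad F=k_0*W.\tag{3.1}
$$

Since $n\le3$, we have $k\in H^{1/4}(\mathbb R^n)$. By Kolmogorov's criterion, the stationary Gaussian fields $G$ and $F$ are continuous, and their suprema over a unit cube have moments of all orders. Summing over cubes shows that the stationary field

$$
N(\xi)=1+\sup_{\xi'\in\mathbb R^n}\frac{|G(\xi')|+F(\xi')^2}{1+|\xi'-\xi|}
$$

has all moments as well. Moreover $N(\xi')\le(1+|\xi-\xi'|)N(\xi)$. The Borel–Cantelli lemma thus gives, almost surely, $N(\xi)=O(|\xi|^\epsilon)$ at infinity for every $\epsilon>0$.

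For $x\in\Omega$, define the white noise $W^x$ by $\langle W^x,\varphi\rangle=\ell^{-n/2}\langle W,\varphi((\cdot-x)/\ell)\rangle$. Let $G^x,F^x,N^x$ be the associated fields, and set

$$
(Y^x,P^x,U^x)(\xi)=(\ell^{-2}e,\ \ell^{-4}p,\ u)(x+\ell\xi).
$$

On the set where $x+\ell\xi\in D$, these functions solve

$$
\mathcal AY=U-U_0,\qquad\mathcal A^*P=w-Y,\qquad U\in c\operatorname{sign}(P)\tag{3.2}
$$

in the sense of distributions. Here $w=W^x$, $U_0=u_0(x+\ell\,\cdot)$, and $\mathcal A=-\Delta+\tilde b\cdot\nabla+\tilde d$ with $\tilde b=\ell b(x+\ell\,\cdot)$ and $\tilde d=\ell^2d(x+\ell\,\cdot)$.

The next statement is deterministic. It turns smallness of the error at the macroscopic scale, without any rate, into a bound at the scale $\ell$. Its proof is in Appendix A.

**Proposition 3.1.** *For every $K\ge1$ there are $\varepsilon_0,\gamma\in(0,1)$ and $C>0$, depending only on $n$ and $K$, with the following property. Let $L\ge8$, let $N\ge1$ be a number, and let $w=-\Delta G+F$ with continuous $G,F$. Assume that on $B_L$*

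$$
L|\tilde b|+L^2|\tilde d|\le K,\qquad |U_0|\le c-\tfrac1K,\qquad c\le K,\qquad |G|+F^2\le N(1+|\xi|).
$$

*If $Y\in H^2(B_L)$, $P\in L^2(B_L)$ and $U$ solve (3.2) in $B_L$, with $\|Y\|_{L^\infty}\le\varepsilon_0L^2$ and $\|P\|_{L^1}\le KL^{n+4}$, then*

$$
\|Y\|_{C^1(B_1)}+\|P-G\|_{C^{0,\gamma}(B_1)}\le CN^3 .
$$

**Corollary 3.2.** *Let the effort converge, and let $D'\subset D$ be compact. There are a constant $C$ and events $E_\sigma$ with $\mathbb P(E_\sigma)\to1$ on which*

$$
\|Y^x\|_{C^1(\xi+B_1)}+\|P^x-G^x\|_{C^{0,\gamma}(\xi+B_1)}\le CN^x(\xi)^3\qquad\text{whenever }x+\ell\xi\in D'.\tag{3.3}
$$

*Moreover, if $\sigma$ is small and $x+\ell B_r\subset D'$, then*

$$
\mathbb P\big(\|Y^x\|_{L^2(B_r)}>Cr^{n/2}+s\big)\le \exp(-s^2/2)\qquad(s>0).\tag{3.4}
$$

*Proof.* Choose $\rho>0$ such that the closed $\rho$-neighborhood of $D'$ lies in $D$. Apply Proposition 3.1 around each point of $D'$ with $L=\rho/\ell$. The hypotheses on $Y$ and $P$ follow from $\|e\|_{L^\infty}\le\varepsilon_0\rho^2$ and $\|p\|_{L^1}\le K\rho^{n+4}$. For a suitable fixed $K$, these and the hypotheses on $c$ hold with probability tending to one, by Lemma 2.1. This proves (3.3).

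By (3.3) and Markov's inequality, the median of $Z=\|Y^x\|_{L^2(B_r)}=\sigma^{-1}\|e\|_{L^2(x+\ell B_r)}$ is at most $Cr^{n/2}$. By (2.3), $|Z(W+h)-Z(W)|\le\|h\|$. The Gaussian isoperimetric inequality [2, Chap. 4] says that such a function exceeds its median by $s$ with probability at most $\exp(-s^2/2)$. $\square$

We next show that noise enforces the bang-bang property. Let $j=1$ if $n=2,3$ and $j=2$ if $n=1$.

**Lemma 3.3.** *Almost surely, $\{G+Q=0\}$ is a null set for every $Q$ that belongs to $H^j_{\rm loc}$ on some open set. In particular, for $\sigma>0$ the solution of $(\mathcal P)$ almost surely satisfies $|u|=c>0$ almost everywhere.*

*Proof.* Let $\partial_h^j$ be the forward difference quotient of order $j$ in the first coordinate. The variance of $\partial_h^jG(\xi)$ is $\|\partial_h^jk\|^2$, which tends to infinity as $h\to0$ because $\partial_1^jk\notin L^2$. By Borel–Cantelli and Fubini, there is a deterministic sequence $h\to0$ along which, almost surely, $|\partial_h^jG|\to\infty$ almost everywhere.

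Suppose $G+Q=0$ on a compact set $Z$ of positive measure. Then $\partial^j_hG=-\partial^j_hQ$ on subsets of $Z$ whose measure tends to $|Z|$. This is impossible, since $\partial_h^jQ$ is bounded in $L^2(Z)$.

For the last claim take $Q=P^x-G^x$. On the whole rescaled domain, $-\Delta Q-\operatorname{div}(\tilde bP^x)\in L^2_{\rm loc}$, so $Q\in H^1_{\rm loc}$. If $n=1$, then $G^x\in H^1_{\rm loc}$, hence $P^x\in H^1_{\rm loc}$ and $Q\in H^2_{\rm loc}$. Thus $p\ne0$ almost everywhere, and (OS) gives the claim. $\square$

### 3.2. Limit problem

For constants $|\tau|<c$, the formal limit of (3.2) is

$$
-\Delta Y=U-\tau,\qquad-\Delta P=W-Y,\qquad U\in c\operatorname{sign}(P)\qquad\text{in }\mathbb R^n.\tag{3.5}
$$

We call a solution *admissible* if $Y$ and $P$ are continuous and $|Y|+|P|=O(|\xi|^{1/4})$ at infinity.

**Lemma 3.4.** *For each realization of $W$, system (3.5) has at most one admissible solution.*

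*Proof.* For two admissible solutions, $V=P-P'$ satisfies $\Delta V=Y-Y'$ and $\Delta^2V=-(U-U')$. Hence $V\in H^4_{\rm loc}$ and $V\Delta^2V\le0$. Let $\eta$ be a standard cutoff for $B_R\subset B_{2R}$. From $\int\Delta V\,\Delta(\eta^4V)\le0$ we get

$$
\int\eta^4|\Delta V|^2\le CR^{-2}\int\eta^2|\nabla V|^2+CR^{-4}\int_{B_{2R}}V^2 .
$$

Integration by parts gives $\int\eta^2|\nabla V|^2\le C\int\eta^2|V||\Delta V|+CR^{-2}\int_{B_{2R}}V^2$. By Young's inequality,

$$
\int_{B_R}|\Delta V|^2\le CR^{-4}\int_{B_{2R}}V^2=O(R^{n-7/2})\to0\qquad(R\to\infty).
$$

So $Y=Y'$ and $U=U'$. The function $V$ is harmonic and of sublinear growth, hence constant.

Suppose that $V>0$. On the open set $\{-V<P'<0\}$ we would have $U=c$ and $U'=-c$, so this set is empty. By continuity, either $P'\ge0$ everywhere or $P'\le-V$ everywhere. Then $U\equiv c$ or $U\equiv-c$, and $\Delta Y$ is a nonzero constant. This contradicts the growth of $Y$. The case $V<0$ is symmetric. $\square$

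**Theorem 3.5.**

*(i) For $|\tau|<c$, system (3.5) almost surely has a unique admissible solution $S_{c,\tau}(W)=(Y,P,U)$. It is a measurable function of $W$ and is stationary jointly with $W$. It satisfies $|Y|+|\nabla Y|+|P|\le CN^3$, and $|U|=c$ almost everywhere.*

*(ii) Consider any of the cases (A), (B), (F), and let the effort converge to $c_0$. If $x\in D$ is a Lebesgue point of $u_0$, then*

$$
(Y^x,P^x,U^x)-S_{c_0,u_0(x)}(W^x)\to0\qquad\text{in }C_{\rm loc}\times C_{\rm loc}\times L^1_{\rm loc}.
$$

*In particular, with $(Y_\theta,P_\theta,U_\theta)=S_{1,\theta}(W)$ and $\theta=u_0(x)/c_0$,*

$$
\Big(\frac{y(x)-y_0(x)}{\sigma^{4/(n+4)}},\ \frac{p(x)}{\sigma^{8/(n+4)}}\Big)\to\Big(c_0^{\frac n{n+4}}\,Y_\theta(0),\ c_0^{\frac{n-4}{n+4}}\,P_\theta(0)\Big)\quad\text{in distribution.}\tag{3.6}
$$

*Proof.* We begin in the setting of (ii). For each $\sigma$ the solution is a measurable function of $W^x$, and the claims concern only its joint law with $W^x$. We may therefore take $W^x$ to be the same white noise for all $\sigma$.

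Let $D'\subset D$ be a closed ball about $x$. Every sequence $\sigma\to0$ has a subsequence along which, almost surely, $c\to c_0$ and $E_\sigma$ eventually occurs. Fix such a realization, for which also $(N^x)^3=O(|\xi|^{1/4})$ and the conclusion of Lemma 3.3 hold.

By (3.3), the pairs $(Y^x,P^x)$ are relatively compact in $C_{\rm loc}$, and $\nabla Y^x$ is locally bounded. Let $(Y,P,U)$ be a cluster point, with weak-$\star$ convergence in the last component. Since $\tilde b,\tilde d\to0$ uniformly and $U_0\to u_0(x)$ in $L^1_{\rm loc}$, the two equations of (3.5) hold with $\tau=u_0(x)$. Moreover $|U|\le c_0$, and $U^x\to c_0\operatorname{sign}(P)$ almost everywhere on $\{P\ne0\}$.

The bound (3.3) passes to the limit, so the cluster point is an admissible solution. By Lemma 3.4 it is the only cluster point. Since $P-G^x\in H^2_{\rm loc}$, Lemma 3.3 shows that $\{P=0\}$ is a null set. Hence $|U|=c_0$ almost everywhere and $U^x\to U$ in $L^1_{\rm loc}$.

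Apply this to case (F) with $\Omega=B_1$, $A=-\Delta$, $u_0\equiv\tau$ and $x=0$. We obtain $S_{c,\tau}$ as an almost sure limit of measurable maps. By uniqueness it commutes with translations, which proves (i). The subsequence argument above then proves the first claim of (ii).

Finally, let $\lambda=c^{-2/(n+4)}$ and $\theta=\tau/c$. The triple $(c\lambda^2Y_\theta,c\lambda^4P_\theta,cU_\theta)(\cdot/\lambda)$ solves (3.5) for the white noise $c\lambda^2W(\cdot/\lambda)$. This gives (3.6). $\square$

The effort and the mean square error will be governed by

$$
m(\theta)=\mathbb E|P_\theta(0)|,\qquad v(\theta)=\mathbb E\,Y_\theta(0)^2 .
$$

**Proposition 3.6.** *Let $|\theta|<1$.*

*(i) We have $\mathbb E\,Y_\theta(0)=0$ and $\mathbb P(U_\theta(0)=\pm1)=(1\pm\theta)/2$. For large $s$,*

$$
\mathbb P(|Y_\theta(0)|>s)\le\exp(-s^{2+n/2}/C_\theta),
$$

*and $Y_\theta(0)$ is neither constant nor Gaussian.*

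*(ii) The functions $m$ and $v$ are even and continuous on $(-1,1)$. With $\delta=1-|\theta|$ and $C=C(n)$,*

$$
C^{-1}\delta^{-\frac{4-n}{4+n}}\le m(\theta)\le C\delta^{-\frac{4-n}{4+n}},\qquad v(\theta)\le C\delta^{\frac{2n}{n+4}}.\tag{3.7}
$$

*Proof.* We omit the index $\theta$.

(i) By stationarity, $P(0)\neq0$ almost surely, so $U(0)=\operatorname{sign}P(0)$ is well defined. Taking expectations in (1.3) gives $\mathbb EU=\theta$ and $\mathbb EY=0$.

Inequality (3.4) passes to the limit. Since $|\Delta Y|\le2$, we also have $|Y(0)|\le C_1(r^{-n/2}\|Y\|_{L^2(B_r)}+r^2)$. The choice $r^2=s/(2C_1)$ gives the tail bound, which excludes a nondegenerate Gaussian law. If $Y(0)$ were constant, then $Y$ would be constant and $U\equiv\theta$, contradicting $|U|=1$.

(ii) Evenness follows by replacing $W$ with $-W$. In the construction of $S_{1,\theta}$ we may take any $K\ge1/\delta$ in Proposition 3.1, so the constant in (3.3) is locally uniform in $\theta$. Compactness and Lemma 3.4 then show that $(Y_{\theta_i},P_{\theta_i})\to(Y_\theta,P_\theta)$ locally uniformly, almost surely, when $\theta_i\to\theta$. Dominated convergence gives continuity.

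To prove (3.7), let $\theta\ge0$. Dilating the kernels in (3.1) gives $W=-\Delta G_R+F_R$, where $G_R$ and $F_R$ have the laws of $R^{2-n/2}G(\cdot/R)$ and $R^{-n/2}F(\cdot/R)$. Fix $0\le\psi\in C_c^\infty(B_1)$ with integral one, and let $\psi_R=R^{-n}\psi(\cdot/R)$.

Test $-\Delta(P-G_R)=F_R-Y$ with $\psi_RY$ and take expectations. The terms with derivatives of $\psi_R$ vanish by stationarity. Since $P(U-\theta)\ge\delta|P|$, we obtain

$$
v+\delta m\le\mathbb E\int\psi_RG_R(U-\theta)+CR^{-n/2}v^{1/2}.
$$

From $U-\theta\le\delta$ we get $|U-\theta|\le2\delta-(U-\theta)=2\delta+\Delta Y$. The first term on the right is therefore at most

$$
\mathbb E\Big[\sup_{B_R}|G_R|\,\Big(2\delta+\int Y\Delta\psi_R\Big)\Big]\le CR^{2-n/2}\big(\delta+R^{-2}v^{1/2}\big).
$$

With $R=\delta^{-2/(n+4)}$ this gives $v+\delta m\le CR^{-n}$, and hence both upper bounds.

For the lower bound, the identity $\langle W,\psi_r\rangle=\langle Y,\psi_r\rangle-\langle P,\Delta\psi_r\rangle$ gives

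$$
r^{-n/2}\le Cv^{1/2}+Cr^{-2}m\le CR^{-n/2}+Cr^{-2}m .
$$

Taking $r$ to be a small fixed multiple of $R$ yields $m\ge R^{2-n/2}/C$. $\square$

In view of (3.7) we set $m(\pm1)=\infty$ and $v(\pm1)=0$.

## 4. Asymptotics of effort and error

### 4.1. Critical value of the cost parameter

To pass to the limit in $\alpha c=\|p\|_{L^1}$, we need a law of large numbers.

**Lemma 4.1.** *Let the effort converge to $c_0$. For $\zeta\in C_c(D)$,*

$$
\ell^{-4}\!\int\zeta|p|\to c_0^{\frac{n-4}{n+4}}\!\int\zeta\,m(u_0/c_0),\qquad \ell^{-4}\!\int\zeta e^2\to c_0^{\frac{2n}{n+4}}\!\int\zeta\,v(u_0/c_0).\tag{4.1}
$$

*Assume in addition that $z_0=y_0$ in $\Omega$, that $\|p\|_{L^1}=O_{\mathbb P}(\ell^4)$, and that $\operatorname{ess\,sup}|u_0|<c_0$ near $\partial\Omega$. Then (4.1) holds for all $\zeta\in C(\overline\Omega)$ that vanish near $\Omega\setminus D$.*

*Proof.* We treat $|p|$ for $\zeta\in C_c(D)$; the argument for $e^2$ is identical. Let $D'=\operatorname{supp}\zeta$ and $Z_\sigma(x)=1_{E_\sigma}|P^x(0)|$. By (3.3), all moments of $Z_\sigma(x)$ are bounded uniformly in $\sigma$ and $x\in D'$.

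Let $\Phi_x(W)$ be the modulus at the origin of the $P$-component of $S_{c_0,u_0(x)}(W)$. Theorem 3.5 gives $Z_\sigma(x)-\Phi_x(W^x)\to0$ in $L^2(\mathbb P)$ for almost every $x\in D'$. By martingale convergence, $\Phi_x$ is an $L^2$ limit of functions that depend only on the noise in a bounded ball. Hence the covariance of $\Phi_x(W^x)$ and $\Phi_{x'}(W^{x'})$ tends to zero for $x\ne x'$. By dominated convergence, the mean of $\int\zeta Z_\sigma$ has the asserted limit and its variance tends to zero.

For the second statement we show that no mass collects at $\partial\Omega$. Let $T$ be a boundary strip on which $|u_0|\le c_0-2\delta$. Let $0\le\chi\le1$ be smooth, equal to one near $\partial\Omega$, and zero in $\Omega\setminus T$. If $|c-c_0|\le\delta$, testing (OS) with $\chi e$ gives

$$
\int\chi e^2+\delta\int\chi|p|\le\langle g,-\Delta(\chi e)+\ell^{-2}\chi e\rangle+\|p\|_{L^1}\|A(\chi e)-\chi Ae\|_{L^\infty}.
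$$

Interior estimates give $e\to0$ in $C^1_{\rm loc}(\Omega)$. So the last term is $o_{\mathbb P}(\ell^4)$, and $\|\Delta(\chi e)\|\le C+o_{\mathbb P}(1)$ with $C$ independent of $\chi$. With $Z=\ell^{-4}\|g\|_{L^2(T)}$ we obtain

$$
\ell^{-4}\int\chi\big(\tfrac12e^2+\delta|p|\big)\le CZ+\tfrac12Z^2+o_{\mathbb P}(1).
$$

By (2.1), $\mathbb EZ^2\le C|T|$. The limit densities in (4.1) are bounded near $\partial\Omega$, so letting $|T|\to0$ completes the proof. $\square$

Define

$$
\Lambda(s)=s^{-\frac8{n+4}}\int_\Omega m(u_0/s)\,dx\quad(s\ge c^\dagger),\qquad a_*=\Lambda(c^\dagger)\in(0,\infty].
$$

**Theorem 4.2.** *Consider case (B).*

*(i) The value $a_*$ is finite if and only if (1.4) holds.*

*(ii) The effort converges. If $a<a_*$, its limit $c_0$ is the unique solution of $\Lambda(c_0)=a$ in $(c^\dagger,\infty)$. If $a\ge a_*$, then $c_0=c^\dagger$.*

*(iii) If $a<\infty$, then*

$$
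\sigma^{-\frac8{n+4}}\|y-y_0\|^2\to c_0^{\frac{2n}{n+4}}\int_\Omega v(u_0/c_0)\,dx .
$$

*(iv) Let $a_*<a<\infty$, $u_0\in C(\overline\Omega)$, and $|u_0|<c^\dagger$ on $\partial\Omega$. For every $\zeta\in C(\overline\Omega)$ that equals one near $\{|u_0|=c^\dagger\}$,*

$$
\sigma^{-\frac8{n+4}}\int_\Omega\zeta|p|\to(c^\dagger)^{\frac{n-4}{n+4}}\int_\Omega\zeta\,m(u_0/c^\dagger)+(a-a_*)\,c^\dagger .
$$

*Proof.* Statement (i) follows from (3.7).

For (ii), fix $s>c^\dagger$. Lemmas 2.1 and 4.1, applied to $(\mathcal P_s)$, give

$$
\ell^{-4}\|p^s\|_{L^1}\to s\Lambda(s).
$$

By (2.2), $s\Lambda(s)$ is nonincreasing. It is positive and continuous on $(c^\dagger,\infty)$ by Proposition 3.6. Thus $\Lambda$ is strictly decreasing there and tends to zero at infinity. Moreover $\Lambda(s)\to a_*$ as $s\downarrow c^\dagger$. This follows from (3.7), by dominated convergence if (1.4) holds and by Fatou's lemma otherwise.

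If $a>\Lambda(s)$, then $\alpha s>\|p^s\|_{L^1}$ with probability tending to one. On this event $c<s$, because $c\ge s$ would give

$$
\alpha c\ge\alpha s>\|p^s\|_{L^1}\ge\|p\|_{L^1}=\alpha c .
$$

In the same way, $a<\Lambda(s)$ implies $\mathbb P(c>s)\to1$. Together with the lower bound in Lemma 2.1, this proves (ii).

For (iii), fix $s>c_0$. By (2.2), with probability tending to one,

$$
\ell^{-4}\|y-y^s\|^2\le\ell^{-4}(s-c)\,\alpha c,
$$

and the right-hand side tends to $(s-c_0)ac_0$. By Lemma 4.1, $\ell^{-4}\|y^s-y_0\|^2\to s^{2n/(n+4)}\int v(u_0/s)$. Now let $s\downarrow c_0$ and use that $v$ is continuous on $[-1,1]$.

For (iv), apply Lemma 4.1 to $1-\zeta$ and subtract the result from $\ell^{-4}\|p\|_{L^1}=\ell^{-4}\alpha c\to ac^\dagger$. $\square$

Statement (iv) explains the transition, which resembles Bose–Einstein condensation. The optimality system prescribes the total mass of $\ell^{-4}|p|$. The fluctuations caused by the noise can carry at most $a_*c^\dagger$ of it. The excess concentrates on the null set where $|u_0|$ is maximal and leaves the limit law elsewhere unchanged.

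### 4.2. Uniform error

Large deviations of the state are described by the deterministic problem

$$
\omega(\theta)=\sup\big\{|f(0)|:\ \|f\|_{L^2(\mathbb R^n)}\le1,\ |\theta-\Delta f|\le1\text{ a.e.}\big\}.
$$

Its value is finite by interior estimates. For $\theta=0$ it is an optimal recovery problem of the kind used in [5]. By scaling, the constraint $|\tau-\Delta f|\le c_0$ leads to the value $c_0^{n/(n+4)}\omega(\tau/c_0)$.

**Theorem 4.3.** *In any of the cases (A), (B), (F), let $\mathcal B\subset D$ be a closed ball of positive radius near which $u_0$ is continuous. Then*

$$
\frac{\|y-y_0\|_{L^\infty(\mathcal B)}}{\big(\frac{4n}{n+4}\,\sigma^2\log\frac1\sigma\big)^{2/(n+4)}}\to c_0^{\frac n{n+4}}\sup_{x\in\mathcal B}\omega\big(u_0(x)/c_0\big).
$$

*Proof.* Put $t=(2n\log\frac1\ell)^{1/2}$ and $\lambda=t^{2/(n+4)}$. The quotient equals $\lambda^{-2}\max_{x\in\mathcal B}|Y^x(0)|$.

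*Upper bound.* Choose $O(\ell^{-n})$ points of $\mathcal B$ that form an $\ell$-net. Apply (3.4) at each of them with $r=t^{1/2}+1$ and $s=t+1$. Since $\ell^{-n}\exp(-s^2/2)\to0$ and $r^{n/2}=o(t)$, there are events of probability tending to one on which

$$
\sup_{x\in\mathcal B}\|Y^x\|_{L^2(B_{\sqrt t})}\le(1+o(1))\,t,\qquad c=c_0+o(1),
$$

with deterministic terms $o(1)$.

Take any sequence $\sigma\to0$, any realizations in these events, and points $x_\sigma\to x$ in $\mathcal B$. The functions $f_\sigma=\lambda^{-2}Y^{x_\sigma}(\lambda\,\cdot)$ have $L^2$ norm at most $1+o(1)$ on balls of radius $\sqrt t/\lambda\to\infty$. They solve elliptic equations with bounded right-hand sides and lower-order coefficients of size $O(\ell\lambda)=o(1)$. A subsequence therefore converges in $C^1_{\rm loc}$ to a function $f$ with $\|f\|\le1$ and $|u_0(x)-\Delta f|\le c_0$. Hence $\lim|f_\sigma(0)|\le c_0^{n/(n+4)}\omega(u_0(x)/c_0)$ along this subsequence, which proves the upper bound.

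*Lower bound.* Fix $x_*\in\mathcal B$ and put $\tau=u_0(x_*)$. Let $\|f\|\le1$ and $|\tau-\Delta f|\le c_0$. By interior estimates, $f$ and $\nabla f$ vanish at infinity. Multiply $f$ by a constant slightly below one and by a wide cutoff. Since $|\tau|<c_0$, we may thus assume, after an arbitrarily small change of $f(0)$, that

$$
f\in H^2\cap C^1\text{ has compact support},\qquad q=\|f\|^2<1,\qquad\|\tau-\Delta f\|_{L^\infty}<c_0 .
$$

The last inequality persists, uniformly, when $\tau$ is replaced by $u_0(x)$ with $x$ near some closed ball $\mathcal B'\subset\mathcal B$. Let $f_\lambda=\lambda^2f(\cdot/\lambda)$, so that $\|f_\lambda\|^2=qt^2$.

Fix $0<\beta<1-q$ and $N_0$ with $\mathbb P(N(0)\le N_0)\ge\frac12$. Choose at least $\ell^{-n(1-\beta)}/C$ points $x_i\in\mathcal B'$ at mutual distance at least $4\ell^{1-\beta}$. Let $E_i$ be the event that

$$
|G^{x_i}-k*f_\lambda|+(F^{x_i}-k_0*f_\lambda)^2\le N_0(1+|\xi|)\tag{4.2}
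$$

holds for $|\xi|\le\ell^{-\beta}$. These events depend on the noise in disjoint balls, so they are independent.

Each $E_i$ is the translate by $f_\lambda$ of a symmetric event $E$ of probability at least $\frac12$. The Cameron–Martin formula gives

$$
\mathbb P(E_i)=\exp\big(-\tfrac12\|f_\lambda\|^2\big)\,\mathbb E\big[1_E\cosh\langle W,f_\lambda\rangle\big]\ge\tfrac12\ell^{nq}.
$$

As $q<1-\beta$, some $E_i$ occurs with probability tending to one.

By a union bound over unit cubes, with probability tending to one we also have $|G^x|+(F^x)^2\le\ell^{-\beta}$ on the entire rescaled domain. This event does not depend on $x$. Since $k*f_\lambda$ and $k_0*f_\lambda$ vanish for $|\xi|\ge\ell^{-\beta}$, inequality (4.2) then holds on the entire rescaled domain.

The triple $(Y^{x_i}-f_\lambda,P^{x_i},U^{x_i})$ solves (3.2) with $w=W^{x_i}-f_\lambda$ and with $U_0+\mathcal Af_\lambda$ in place of $U_0$. The modulus of the latter stays uniformly below $c_0$, and $\|f_\lambda\|_{L^\infty}=o(\ell^{-2})$. Proposition 3.1 applies as in Corollary 3.2 and gives

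$$
|Y^{x_i}(0)-\lambda^2f(0)|\le CN_0^3 .
$$

Divide by $\lambda^2$, and take the supremum over $f$ and $x_*$. $\square$

## 5. Examples

**Sparse controls.** In case (A), suppose that $u_0\neq0$ vanishes on an open set, as the computed controls in [3] appear to do. Such targets exist. For $0\ne p_0\in C_c^\infty(\Omega)$, let $u_0=\alpha_0^{-1}\|p_0\|_{L^1}\operatorname{sign}(p_0)$ on $\{p_0\ne0\}$ and $u_0=0$ elsewhere, and take $z_0=A^{-1}u_0+A^*p_0$.

By Lemma 3.3, noise of any positive level destroys the zero set. By Theorem 3.5, it is replaced by a bang-bang pattern of length scale $(\sigma/c_0)^{2/(n+4)}$. After normalization, the limit law of this pattern is that of the control in $S_{1,0}(W)$. It is independent of $\Omega$, $b$, $d$, $z_0$ and $\alpha_0$.

**Nondegenerate maxima.** In case (B), let $u_0\in C^2(\overline\Omega)$. Suppose that $|u_0|$ attains its maximum only at finitely many interior points, with nonsingular Hessians. Near these points the integrand of (1.4) is comparable to the distance raised to the power $-6/5$, $-2/3$ or $-2/7$, for $n=1,2,3$ respectively. Hence $a_*=\infty$ for $n=1$, and $a_*<\infty$ for $n=2,3$.

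In dimensions two and three, by passing to subsequences, every choice

$$
a_*\,\sigma^{8/(n+4)}\le\alpha=o(1)
$$

therefore recovers the true effort. At every point of $\Omega$ other than the maximum points, it gives the same limit law as problem $(\mathcal P_{c^\dagger})$, in which the true effort is known in advance.

**Bang-bang sources.** In case (B), let $|u_0|=c^\dagger$ on a set of positive measure. Then $a_*=\infty$, so every finite $a$ overestimates the effort. In return $D=\Omega$, and (3.6) holds at almost every point.

## 6. Conclusion

For convection-diffusion operators with principal part $-\Delta$ in up to three dimensions, the response of minimum effort controls to small white noise is described, in the unsaturated region $D$, by the stationary system (1.3). This gives the pointwise law of the state and, for attainable targets, the sharp threshold in $\alpha$ for recovering the effort. The same local estimate gives the exact uniform error on balls in $D$ where the noise-free control is continuous.

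We have not treated points at which $|u_0|$ reaches $c_0$, the fluctuations of the effort, variable principal coefficients, or non-Gaussian noise. The functions $m$, $v$ and $\omega$ are characterized here but not evaluated.

## Appendix A. Proof of Proposition 3.1

Constants depend only on $n$ and $K$. By interior regularity, $Y\in W^{2,q}_{\rm loc}(B_L)$ for all $q<\infty$. We fix a small $\varepsilon\in(0,\frac14)$ in Step 2, and choose $\varepsilon_0\le(\varepsilon/8)^2$ afterwards.

*Step 1: choice of a radius.* Let $r_0$ be the maximum of $|Y(\xi)|^{1/2}/\varepsilon-|\xi|$ over $\overline{B_L}$. If $r_0\le1$, put $r=1$. Otherwise let $\xi_1$ be a maximum point and put $r=r_0+|\xi_1|$, so that

$$
|Y(\xi_1)|=\varepsilon^2r^2,\qquad|\xi_1|\le r\le\varepsilon_0^{1/2}L/\varepsilon .\tag{A.1}
$$

In both cases $1\le r\le L/8$ and

$$
|Y(\xi)|\le\varepsilon^2(r+|\xi|)^2\qquad\text{in }B_L.\tag{A.2}
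$$

For $\xi\in B_{L/2}$, consider the ball of radius $s=\varepsilon(r+|\xi|)$ about $\xi$. It lies in $B_L$, and on it $|Y|\le4s^2$, $|\mathcal AY|\le2K$ and $s|\tilde b|+s^2|\tilde d|\le K$. The scaled interior $W^{2,q}$ estimate [6, Thm. 9.11] gives $|\nabla Y(\xi)|\le Cs$. Using the equation once more, we obtain

$$
|\nabla Y|\le C\varepsilon(r+|\xi|),\qquad|\Delta Y|\le C\qquad\text{in }B_{L/2},\tag{A.3}
$$

with $C$ independent of $\varepsilon$.

*Step 2: weighted energy estimate.* Let

$$
\eta_0=(1+|\xi|^2/r^2)^{-(n+5)/2},\qquad\eta=\eta_0\,\chi(\cdot/L),
$$

where $\chi\in C_c^\infty(B_{1/2})$, $0\le\chi\le1$, and $\chi=1$ on $B_{1/4}$. Then $|\nabla^i\eta|\le C\eta_0(r+|\xi|)^{-i}$ for $i=1,2$. By (A.2) and (A.3), the commutator

$$
\mathcal R=\mathcal A(\eta Y)-\eta\mathcal AY=-2\nabla\eta\cdot\nabla Y-Y\Delta\eta+Y\tilde b\cdot\nabla\eta
$$

satisfies $|\mathcal R|\le C_1\varepsilon\eta_0$, with $C_1$ independent of $\varepsilon$. Likewise $|\Delta(\eta Y)|\le C\eta_0$.

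Test the second equation of (3.2) with $\eta Y$. This gives

$$
\int\eta Y^2+\int\eta P(U-U_0)=-\int G\,\Delta(\eta Y)+\int\eta FY-\int P\mathcal R .
$$

On the left, $P(U-U_0)\ge|P|/K$. The first two terms on the right are together at most

$$
\tfrac12\int\eta Y^2+C\int_{B_L}\eta_0\,(|G|+F^2)\le\tfrac12\int\eta Y^2+CNr^{n+1}.
$$

Since $\eta_0=\eta$ on $B_{L/4}$ and $\eta_0\le C(r/L)^{n+5}$ elsewhere, the last term is at most

$$
C_1\varepsilon\int\eta|P|+C(r/L)^{n+5}L^{n+4}.
$$

Now fix $\varepsilon$ with $C_1\varepsilon\le1/(2K)$. As $\eta$ is bounded below on $B_{2r}$, we conclude that

$$
\int_{B_{2r}}\big(Y^2+|P|\big)\le CNr^{n+1}+C\,\frac rL\,r^{n+4}.\tag{A.4}
$$

*Step 3: bound on the radius.* Suppose $r_0>1$. By (A.1) and (A.3), $|Y|\ge\varepsilon^2r^2/2$ on a ball of radius $r/C$ about $\xi_1$, contained in $B_{2r}$. So the left side of (A.4) is at least $r^{n+4}/C$. By (A.1), we can choose $\varepsilon_0$ so small that the last term of (A.4) is at most half of this lower bound. It follows that $r^3\le CN$. This bound also holds when $r=1$.

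*Step 4: conclusion.* From (A.2)–(A.4) and $n\le3$ we get $\|Y\|_{C^1(B_2)}\le CN$ and $\|P\|_{L^1(B_2)}\le CN^3$. The function $Q=P-G$ belongs to $L^2$ and satisfies

$$
-\Delta Q-\operatorname{div}(\tilde bQ)+\tilde dQ=F-Y-\tilde dG+\operatorname{div}(\tilde bG).
$$

Hence $Q\in H^1_{\rm loc}$. We apply the local boundedness and Hölder estimates [6, Thms. 8.17, 8.24], in which the usual interpolation argument permits the $L^1$ norm on the right. They give

$$
\|Q\|_{C^{0,\gamma}(B_1)}\le C\Big(\|Q\|_{L^1(B_2)}+\sup_{B_2}\big(|F|+|G|+|Y|\big)\Big)\le CN^3 .\qquad\square
$$
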